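\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cut}{\operatorname{cut}}

\title{Audited Speculative Inference for\\ Lossless Test-Time Alignment of LLMs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We introduce \emph{Audited Speculative Inference} (ASI), a speculative algorithm whose output has exactly the law of stepwise soft best-of-$N$ decoding with the target model. This holds for every draft model, every inverse temperature and every $N$, including $N=\infty$, which gives the optimal tilted policy. ASI drafts several reasoning steps ahead and then supplies the candidates that the draft model missed in one parallel round of target generation. Its latency is nearly optimal on every instance. Suppose that some lossless decoder, even one that knows both models and the reward, uses $G$ target rounds and $D$ drafts for a response of $T$ steps. Then ASI with $n$ drafts per step uses at most $G+1+D/(2n)+T/(N+1)$ rounds, all in expectation, and a variant makes the last term arbitrarily small. In contrast, a black-box method that settles each step before moving on can need order $N^2$ drafts to avoid calling the target at almost every step. A token-level version of ASI has a corresponding guarantee for forward passes.
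\end{abstract}

\section{Introduction}

A common way to improve a language model at test time is to sample $N$ candidates for each reasoning step and select one with a process reward model \citep{lightman}. Soft best-of-$N$ selection \citep{verdun} approaches the solution of KL-regularized reward maximization as $N$ grows. It is slow, since every step waits for a round of autoregressive generation by the large target model $\pi_B$.

Without rewards, speculative decoding \citep{leviathan,chen} reduces this wait with a small draft model $\pi_S$. Its output law does not depend on the draft model, so a poor draft costs only time. Guided Speculative Inference (GSI) \citep{gsi} brings speculation to reward-guided decoding, but loses this property. Its KL guarantee concerns one step, omits the fallback to the target, and requires a number of drafts of order $(1+\chi^2(\pi_B\|\pi_S))e^{2\beta\|r\|_\infty}$. Later work improves the rate, but the error still depends on how well the draft covers the target.

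There are two obstacles to exactness. The likelihood of the best-of-$N$ policy is intractable, so the usual acceptance test cannot be run. Moreover, a high-reward step of target probability about $1/N$ can dominate that policy while leaving almost no trace in the drafts. We ask whether reward-guided speculation can nevertheless be lossless, and how few sequential calls to the target it needs.

\textbf{Contributions.}
ASI turns the drafts into an exact part of the target's candidate set and continues from the best of them. The remaining candidates are generated later, for many steps at once. Work is discarded only if one of these candidates wins.
\begin{itemize}
\item ASI is lossless for the whole response, with no coverage assumption (Theorem~\ref{thm:exact}).
\item On every instance, ASI nearly matches the number of target rounds of any lossless decoder with a smaller draft budget. The leading constant is one, and the overhead in drafts does not depend on $\beta$, $N$ or the models (Theorem~\ref{thm:opt}, Corollary~\ref{cor:eta}).
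\item Postponing the check is necessary. There are instances on which ASI uses at most $1+T/(N+1)$ rounds, while every lossless method with GSI's accept-or-resample structure and the same number of drafts per step uses $(1-o(1))T$ (Theorem~\ref{thm:defer}).
\item Counted in forward passes, a token-level version is within a factor $1+\eta$ of any lossless decoder with a suitably smaller budget, plus one pass per step and the length of one step (Theorem~\ref{thm:token}).
\end{itemize}

\section{Related Work}

\textbf{Test-Time Scaling.}
Best-of-$N$ and its soft version are analyzed by \citet{beirami}, \citet{verdun} and \citet{huang}. \citet{block} bound the error of selecting one of $n$ proposals in terms of the divergence $\cE_b$ defined below. The uniform race of \citet{shin} attains total variation error $\inf_b\{2\cE_b+e^{-n/b}\}$ when the importance weights are known up to a constant. Lemma~\ref{lem:key} is a bound of this kind for best-of-$N$, whose weights are not known even up to a constant.

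\textbf{Speculative Decoding.}
Lossless token-level verification extends to several drafts \citep{spectr}, to blocks \citep{blockver}, and to both \citep{thomas}. Running it on each of $N$ candidates gives lossless best-of-$N$, but each step then waits for its slowest candidate. Our schedule comes from Lookahead Reasoning \citep{fu}, which generates target steps in parallel at drafted prefixes. Its semantic acceptance test does not preserve the output law. Overlapping drafting with verification appears in \citet{timor}, and extending finished search candidates early appears in \citet{jeong}. Section~\ref{sec:token} uses these scheduling ideas together with block verification.

\textbf{Reward-Guided Speculation.}
RSD \citep{rsd} accepts drafts whose reward exceeds a threshold. GSI and \texttt{SPECS} \citep{specs} add the log-likelihood ratio to the reward and bound the KL error. \citet{rowan} treat several draft models, and \citet{expbon} obtain geometric convergence by using exponential noise. All of these guarantees are approximate and deteriorate with the draft model.

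\textbf{Poisson Processes.}
Rescaling the arrival times of proposals by a likelihood ratio underlies A$^*$ sampling and the Poisson functional representation \citep{maddison,li}, and has been used for token-level speculation \citep{liupoisson}. We use the same map. For $N=\infty$, our ranking of the drafts is that of \citet{expbon} and \citet{shin}. To our knowledge, the exact completion of the drafts to best-of-$N$ and the latency bounds below are new.

\section{Background}

A \emph{step} is a string over a finite vocabulary that ends at its first delimiter or after $L$ tokens. The set $\cY$ of steps is finite. A response is \emph{complete} after an end-of-sequence token or after $T_{\max}$ steps, and $T$ denotes its number of steps. A \emph{context} $x$ is the prompt followed by an incomplete sequence of steps. When $x$ is fixed, we write
\[
p=\pi_B(\cdot\mid x),\qquad q=\pi_S(\cdot\mid x),\qquad r(y)=r(x,y)\in[0,R].
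\]
We do not assume that $p\ll q$. As in GSI, one scoring pass gives $p(y)/q(y)$ and $r(y)$ for a batch of steps.

\textbf{Soft Best-of-$N$ Sampling.}
The policy $\pi^N_{\beta,B}$ draws $N$ independent steps from $p$ and selects one with probability proportional to $e^{\beta r(y)}$. For $\beta=\infty$ it selects a step of maximal reward, breaking ties uniformly. For $N=\infty$ we require $\beta<\infty$ and use the tilted policy
\[
\pi^\infty_{\beta,B}(y\mid x)=p(y)e^{\beta r(y)}/Z,\qquad Z=\E_p[e^{\beta r}].
\]
Fix $N$ and $\beta\ge0$, and write $\pi=\pi^N_{\beta,B}$. A decoder is \emph{lossless} if its response has the law obtained by drawing every step from $\pi$.

\textbf{Divergences.}
For $b\ge0$, let $\cE_b(\pi\|q)=\sum_y(\pi(y)-b\,q(y))_+$. In particular, $\cE_1$ is the total variation distance $\TV$.

\textbf{Step-Level Decoders.}
We compare ASI with decoders that may know $\pi_B$, $\pi_S$ and $r$ entirely, but must obtain their text from the models. Initially only the prompt is \emph{available}. Obtaining a step $y$ at an available context $x$ makes $(x,y)$ available. There are two operations.
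\begin{itemize}
\item A \emph{draft call} at an available $x$ returns a fresh sample from $\pi_S(\cdot\mid x)$.
\item A \emph{target round} obtains any finite number of steps at each context that was available when the round began. A competing decoder may even choose these steps.
\end{itemize}
The decoder halts almost surely and returns an available complete response. This class allows lookahead, trees of drafts, backtracking and adaptive budgets. Ordinary soft best-of-$N$ uses $T$ rounds, and GSI uses one round per rejection.

\section{Audited Speculative Inference}

A \emph{candidate} is a pair $c=(y,u)\in\cY\times(0,N)$. We give it the score
\begin{equation}\label{eq:score}
\sigma(y,u)=\beta r(y)-\log\bigl(-N\log(1-u/N)\bigr).
\end{equation}
For $N=\infty$ the score is $\beta r(y)-\log u$. For $\beta=\infty$, higher reward wins and smaller $u$ breaks ties. For finite $N$, a \emph{target candidate} has independent coordinates $y\sim p$ and $u\sim\mathrm{Unif}(0,N)$. Its score is $\beta r(y)$ plus shifted Gumbel noise, so the step of the best of $N$ target candidates has law $\pi$.

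The likelihood ratio will act on the mark $u$. Each step $y$ then receives from the draft model the marks below $nq(y)/p(y)$, which are the marks with which it is most likely to win. Define the \emph{covered} set
\[
\cC_n=\{(y,u)\in\cY\times(0,N):\ u\,p(y)<n\,q(y)\}.
\]

\textbf{Draft.} At a context $x$:
\begin{enumerate}
\item Sample $\mathrm{Poisson}(n)$ steps $y_i\sim q$ and independent $t_i\sim\mathrm{Unif}(0,n)$.
\item Set $u_i=t_i\,q(y_i)/p(y_i)$, and return the candidates $(y_i,u_i)$ with $u_i<N$.
\end{enumerate}
For $N=\infty$, the resulting score is $\beta r+\log(p/q)-\log t_i$. This is GSI's tilted reward, scaled by $\beta$, plus noise.

\textbf{Audit.} For finite $N$, return the following candidates:
\begin{enumerate}
\item Sample $\mathrm{Poisson}(N)$ target candidates and keep those outside $\cC_n$.
\item Sample $N$ further groups of target candidates, with independent sizes distributed as $\Pr(K=k)=(k-1)/k!$ for $k\ge2$. Keep the \emph{worst} member of each group. We call these the \emph{reserves}.
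\end{enumerate}
The first part completes the drafts to a Poisson number of target candidates. The reserves correct the law of the winner to that of exactly $N$ candidates.

For $N=\infty$ there are no reserves. Let $u$ run through the arrivals of a rate-one Poisson process, attach a step $y\sim p$ to each, and keep the candidates outside $\cC_n$. Stop once $\beta R-\log u$ falls to the best score kept so far, drafts included. No later candidate can win.

\begin{algorithm}[t]
\caption{Audited Speculative Inference}\label{alg:asi}
\begin{algorithmic}[1]
\REQUIRE models $\pi_B,\pi_S$, reward $r$, parameters $\beta,N$, draft rate $n>0$, lookahead $H\ge1$, prompt $x$
\WHILE{$x$ is incomplete}
\STATE $x_1\leftarrow x$
\FOR{$j=1,\dots,H$}
\STATE $J\leftarrow j$, \ $\mathcal D_j\leftarrow\mathrm{Draft}(x_j)$; \textbf{break} if $\mathcal D_j=\emptyset$
\STATE $x_{j+1}\leftarrow(x_j,\text{step of the best candidate in }\mathcal D_j)$; \textbf{break} if $x_{j+1}$ is complete
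\ENDFOR
\STATE $\mathcal A_j\leftarrow\mathrm{Audit}(x_j)$ for all $j\le J$ in parallel \hfill\texttt{\# one target round}
\FOR{$j=1,\dots,J$}
\STATE $c\leftarrow$ best candidate in $\mathcal D_j\cup\mathcal A_j$, \ $x\leftarrow(x_j,\text{step of }c)$
\STATE \textbf{break} if $c\notin\mathcal D_j$ \hfill\texttt{\# a miss: discard the later drafts}
\ENDFOR
\ENDWHILE
\RETURN $x$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:asi} gives the full method. A \emph{miss} occurs when the winner does not come from Draft. Let $\epsilon_n(x)$ be its probability at $x$. Let $M$ be the number of misses in the returned response, and $G_{\mathrm{ASI}}$ the number of target rounds.

\begin{theorem}\label{thm:exact}
ASI is lossless for all $\pi_B,\pi_S,r,\beta,N,n$ and $H$. It satisfies $G_{\mathrm{ASI}}\le M+\lceil T/H\rceil$, and it runs Draft and Audit at most $T+(H-1)M$ times each. In expectation, an audit generates $(1+e)N$ steps if $N<\infty$ and $e^{\beta R}/Z$ steps if $N=\infty$. For finite $N$,
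\begin{equation}\label{eq:miss}
\epsilon_n(x)\le\E_{y\sim\pi}\Bigl(1-\frac nN\,\frac{q(y)}{p(y)}\Bigr)_++\frac1{N+1}.
\end{equation}
\end{theorem}

ASI therefore has the same accuracy and the same expected true reward as the target policy. With $N=\infty$, the two errors bounded in Theorems 1 and 2 of \citet{gsi} are both zero.

At $n=N$, the first term of \eqref{eq:miss} is the usual speculative residual $(1-q/p)_+$, averaged over the winner alone. There is no union bound over the $N$ candidates. Under GSI's coverage assumption $p\le Cq$, the term vanishes for $n\ge CN$, whatever the value of $\beta$. For example, with $N=64$ and full lookahead, a response of $25$ steps then takes fewer than $1.4$ rounds on average.

Our main result needs no such assumption. We read $1/(N+1)$ as $0$ when $N=\infty$.

\begin{theorem}\label{thm:opt}
For every context $x$ and every $b\ge0$,
\begin{equation}\label{eq:onestep}
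\epsilon_n(x)\le\cE_b(\pi\|q)+\frac b{2n}+\frac1{N+1}.
\end{equation}
Consequently, for every lossless step-level decoder that uses $G$ target rounds and $D$ draft calls,
\[
\E\,G_{\mathrm{ASI}}\le\E\,G+\frac{\E\,D}{2n}+\frac{\E\,T}{N+1}+\E\Bigl\lceil\frac TH\Bigr\rceil .
\]
The last term equals $1$ when $H\ge T_{\max}$.
\end{theorem}

The one-step bound also compares ASI with approximate methods. Suppose a method uses $b$ drafts, calls the target with probability $f$, and has output law $\nu$. Then $\cE_b(\nu\|q)\le f$, and hence $\cE_b(\pi\|q)\le f+\TV(\nu,\pi)$. Up to the last two terms of \eqref{eq:onestep}, ASI removes the method's error at the price of an equal amount of extra misses.

The term $\E\,T/(N+1)$ is due to the reserves. A different completion of the drafts makes it as small as desired.

\begin{corollary}\label{cor:eta}
Let $\eta\in(0,1/2]$ and $b>0$. For every $N$ and $\beta$ there is a lossless variant of ASI that makes $O(\eta^{-4}\log(1/\eta))\,b\,\E\,T$ draft calls in expectation and satisfies
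\[
\E\,G_{\mathrm{ASI}}\le\E\,G+1+4\eta\,\E\,T
\]
on every instance, against every lossless step-level decoder with $\E\,D\le b\,\E\,T$. The implied constant is absolute.
\end{corollary}

All proofs are in Appendix~\ref{app}.

\section{Lower Bounds and Token-Level Latency}

\subsection{The Audit Must Be Postponed}

A \emph{black-box rule} draws at most $n\ge1$ drafts at a context and observes $y$, $r(y)$ and $p(y)/q(y)$ for each. An \emph{immediate} rule then either commits to one of these drafts or calls the target model. GSI and RSD have this form. Call an immediate rule \emph{$\delta$-accurate} if its output is within $\delta$ of $\pi$ in total variation for all $p,q$ on a finite set and all rewards in $[0,R]$.

\begin{theorem}\label{thm:defer}
Let $N<\infty$, $\beta>0$ and $\delta\in(0,1)$. Take any $p\ne q$ and any reward with $\max_y r(y)<R-\beta^{-1}\log(N/\delta)$. On this instance, every $\delta$-accurate immediate rule calls the target with probability at least
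\[
1-3\delta-\frac{\sqrt n\,\log(1/\delta)}{N\,\TV(p,q)}.
\]
\end{theorem}

For the resulting separation, let $\beta=\infty$ and fix $T$. Suppose that $r<R$, $p\le Cq$ and $\TV(p,q)\ge\Delta>0$ at every context. With $n=CN$ and full lookahead, ASI uses at most $1+T/(N+1)$ rounds in expectation. Taking $\delta=1/N$ shows that any lossless immediate rule with $CN$ drafts uses $T(1-O(\log N/\sqrt N))$ rounds.

The order of the term $b/(2n)$ is also the best possible for a black-box method that follows one provisional draft.

\begin{proposition}\label{prop:tight}
Let $\beta=\infty$ and fix integers $4\le b\le n$. For all large $N$ there are two instances with $\cE_b(\pi\|q)=o(1)$ and the following property. For every black-box rule that proposes one of its drafts, on one of the two instances the proposal differs from any random variable of law $\pi$ with probability at least $b/(12n)-o(1)$. Here $o(1)$ refers to $N\to\infty$.
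\end{proposition}

Finally, an audit that samples from $p$ needs order $N$ samples in the worst case. Suppose the unique best step has $q$-mass $0$ and $p$-mass $a$. Hard best-of-$N$ returns it with probability $1-(1-a)^N$, whereas $m$ expected target samples contain it with probability at most $ma$. Letting $a\to0$ shows that the worst-case $m$ is at least $N$.

\subsection{Counting Forward Passes}\label{sec:token}

So far steps have been indivisible, as they are in GSI. We now let decoders keep parts of steps, and we count every sequential forward pass of the target.

\textbf{Token-Level Decoders.}
Availability now applies to token prefixes. In one \emph{pass}, a decoder first chooses finitely many available prefixes, with repetition, and a length for each. It draws a continuation of that length from each, stopping early only if the response is complete. Given the past, each continuation has law $\pi_S$, but they may depend on one another. All prefixes of the continuations become available. The decoder may then extend any of the prefixes available at that point by single tokens of its choice. As before, it may know the models and the reward, and it must return an available response. This class includes speculative decoding with independent drafts or sampled trees of fixed shape, under any verifier.

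\textbf{Token-Level ASI.}
Let $N<\infty$ and $k\ge1$. Maintain a chain of contexts, starting with the prompt. Each context has $N$ candidates, which begin with empty text and independent uniform marks.
\begin{enumerate}
\item In every pass, extend each unfinished candidate in the chain using $k$ drafts, by the procedure of Lemma~\ref{lem:cut}.
\item The \emph{leader} of a context is its best finished candidate under \eqref{eq:score}. At the earliest context whose leader is new, discard all later contexts. Unless this leader completes the response, open the context that follows it.
\item Stop when all candidates in the chain are finished, and return the leaders.
\end{enumerate}

\begin{theorem}\label{thm:token}
Token-level ASI is lossless and uses at most $kNL$ draft continuations per pass. Let $F_{\mathrm{ASI}}$ be its number of passes. For every lossless token-level decoder with $F$ passes whose continuations have total length $D$,
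\[
\E\,F_{\mathrm{ASI}}\le\E\,F+\frac{\E\,D}{k+1}+\E\,T+L .
\]
In particular, if that decoder drafts at most $b$ tokens per pass and $k\ge b/\eta$, then $\E\,F_{\mathrm{ASI}}\le(1+\eta)\E\,F+\E\,T+L$.
\end{theorem}

GSI also spends one target pass per step, on scoring. The losing candidates add at most $L$ passes to the entire response, whereas waiting for them can cost $L$ passes at every step.

\section{Discussion}

Reward-guided speculation can have the guarantee of ordinary speculative decoding: the draft model affects the running time and leaves the output law unchanged. Given extra drafts, the sequential cost is close to that of a decoder that already knows the aligned policy. The reason is that exactness needs all $N$ candidates, while the next step needs only the winner.

These results concern latency under parallel execution. ASI does not reduce total computation, and for $N=\infty$ an audit costs as many samples as rejection sampling from the target. The comparisons give ASI more drafts than its competitor, and they require the competitor's drafts to be sampled from $\pi_S$. We report no experiments, so the gain on a given hardware setup remains to be measured. Beam search with several survivors per step is not covered, because a lower-ranked survivor can then influence later selections.

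\appendix
\section{Proofs}\label{app}

Fix a context. Let $\mu=p\otimes\mathrm{Leb}$ on $\cY\times(0,N)$, and define
\[
\Lambda(c)=\mu\{c':c'\text{ beats }c\}.
\]
For each $y$ the score strictly decreases in $u$. Hence ties are $\mu$-null and $\Lambda(y,u)$ is nondecreasing in $u$. The map $\Lambda$ sends $\mu$ to Lebesgue measure on $(0,N)$. For finite $N$ this is the probability integral transform. For $N=\infty$ it follows from $\Lambda(y,u)=Ze^{-\sigma(y,u)}=Zue^{-\beta r(y)}$.

We use the mapping, restriction and superposition properties of Poisson processes, and the Mecke equation \citep{last}. The latter states that a Poisson process $\Pi$ of intensity $\mu$ satisfies
\[
\E\sum_{c\in\Pi}f(c,\Pi\setminus\{c\})=\int\E f(c,\Pi)\,\mu(\mathrm dc)\qquad\text{for all measurable }f\ge0 .
\]

\subsection{Proof of Theorem~\ref{thm:exact}}

\textbf{Step 1: The drafts and the audit form a Poisson process.}
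The pairs $(y_i,t_i)$ form a Poisson process of intensity $q(y)\dd t$ on $\cY\times(0,n)$. Steps with $p(y)=0$ are discarded. For the others, the substitution $u=tq(y)/p(y)$ turns $q(y)\dd t$ into $p(y)\dd u$. So Draft returns a Poisson process whose intensity is $\mu$ restricted to $\cC_n$. The first part of Audit is an independent Poisson process whose intensity is $\mu$ restricted to the complement. Their union $\Pi$ is Poisson with intensity $\mu$.

For $N=\infty$, all arrivals beyond $\max_{p(y)>0}nq(y)/p(y)$ are kept. The audit therefore stops almost surely, and by then the best point of $\Pi$ has been found.

\textbf{Step 2: The law of the winner.}
Let $N=\infty$. By the Mecke equation, the winner has $\mu$-density $e^{-\Lambda}$. Its step equals $y$ with probability
\[
p(y)\int_0^\infty\exp\bigl(-Zue^{-\beta r(y)}\bigr)\dd u=p(y)e^{\beta r(y)}/Z=\pi(y).
\]

Let $N<\infty$. Fix $c$ and put $w=\Lambda(c)/N$, the probability that a target candidate beats $c$. A reserve beats $c$ exactly when its whole group does. This has probability
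\[
g(w)=\sum_{k\ge2}\frac{k-1}{k!}w^k=1-(1-w)e^w,\qquad\text{with }g'(w)=we^w.
\]
In particular $g(1)=1$ and $\E K=g'(1)=e$. By the Mecke equation, winners from $\Pi$ have $\mu$-density
\[
e^{-Nw}(1-g(w))^N=(1-w)^N.
\]
Each of the $N$ reserves has density $g'(w)$ with respect to $\mu/N$. Winning reserves therefore have $\mu$-density
\[
g'(w)\,(1-g(w))^{N-1}e^{-Nw}=w(1-w)^{N-1}.
\]
The two densities sum to $(1-w)^{N-1}$. This is the $\mu$-density of the best of $N$ target candidates, so the winning step has law $\pi$.

\textbf{Step 3: The miss probability.}
Put $\varphi(\lambda)=(1-\lambda/N)^N$, or $\varphi(\lambda)=e^{-\lambda}$ if $N=\infty$. A point of $\Pi$ is a draft exactly when it lies in $\cC_n$. Thus
\begin{equation}\label{eq:formula}
\epsilon_n(x)=1-\int_{\cC_n}\varphi(\Lambda)\dd\mu .
\end{equation}
By Step 2,
\begin{equation}\label{eq:pizero}
\pi^\circ(y):=p(y)\int_0^N\varphi(\Lambda(y,u))\dd u\le\pi(y),
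\end{equation}
and $\sum_y\pi^\circ(y)=\int_0^N\varphi=1-1/(N+1)$. The integrand in \eqref{eq:pizero} is nonincreasing. For finite $N$, the covered marks therefore carry at least a fraction $\min\{1,nq(y)/(Np(y))\}$ of $\pi^\circ(y)$. This proves \eqref{eq:miss}.

\textbf{Step 4: The whole response.}
Within an iteration, reveal the pairs $(\mathcal D_j,\mathcal A_j)$ in order of $j$, and stop at the first miss. Whether pair $j$ is used depends only on earlier pairs. If it is used, then $x_j$ is the committed context, and the pair is generated there with fresh randomness. Unrevealed pairs have no effect on the output. So, given the committed past, each step has law $\pi(\cdot\mid x)$ and is a miss with probability $\epsilon_n(x)$. This proves losslessness. If $P(x)$ is the probability that a response drawn from $\pi$ passes through $x$, it also gives
\begin{equation}\label{eq:EM}
\E M=\sum_xP(x)\epsilon_n(x),\qquad \E\,T=\sum_xP(x).
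\end{equation}
An iteration without a miss commits $H$ steps or completes the response, so there are at most $\lceil T/H\rceil$ of them. Each of the $M$ other iterations discards at most $H-1$ contexts.

\textbf{Step 5: The size of an audit.}
For finite $N$ the expected size is $N+N\,\E K=(1+e)N$. For $N=\infty$, the audit ends at the stopping time $u^*=e^{\beta R-\sigma^*}$, where $\sigma^*$ is the winning score. The winner's value of $\Lambda$ is $Ze^{-\sigma^*}$, and it is exponential with mean one. By optional stopping, the expected number of arrivals up to $u^*$ is $\E u^*=e^{\beta R}/Z$. \qed

\subsection{Proof of Theorem~\ref{thm:opt}}

\begin{lemma}\label{lem:key}
Let $\varphi:(0,N)\to[0,1]$ be nonincreasing, with $\int_\lambda^N\varphi\le\varphi(\lambda)$ for all $\lambda$. Suppose that \eqref{eq:pizero} holds, and put $\gamma=1-\sum_y\pi^\circ(y)$. Then for all $n>0$ and $b\ge0$,
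\[
1-\int_{\cC_n}\varphi(\Lambda)\dd\mu\le\cE_b(\pi\|q)+\frac b{2n}+\gamma .
\]
\end{lemma}

\begin{proof}
The case $b=0$ is trivial, so let $\theta=b/n>0$. Fix $y$ with $p(y)>0$. Put $s(u)=\varphi(\Lambda(y,u))$ and $u_0=nq(y)/p(y)$, and define
\[
A(y)=p(y)\int_0^{\min(u_0,N)}s\dd u,\qquad W(y)=p(y)\int_0^Ns\,(1-s/\theta)_+\dd u .
\]
We claim that
\begin{equation}\label{eq:claim}
A(y)+W(y)\ge\min\{\pi^\circ(y),\,b\,q(y)\}.
\end{equation}
This is clear if $u_0=0$ or $u_0\ge N$. Otherwise let $\alpha=s(u_0)/\theta$. If $\alpha\ge1$, monotonicity of $s$ gives $A(y)\ge p(y)u_0\theta=b\,q(y)$.

Suppose that $\alpha<1$. For $u\ge u_0$ we have $s(1-s/\theta)_+\ge(1-\alpha)s$. For $u<u_0$ we have
\[
s+s(1-s/\theta)_+\ge\alpha\theta+(1-\alpha)s .
\]
Indeed, with $\xi=s/\theta\ge\alpha$, the difference of the two sides is $\theta(1-\xi)(\xi-\alpha)$ if $\xi\le1$, and $\theta\alpha(\xi-1)$ otherwise. Integrating both inequalities gives $A(y)+W(y)\ge\alpha b\,q(y)+(1-\alpha)\pi^\circ(y)$, which proves \eqref{eq:claim}.

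For $\tau>0$, the set $\{\varphi<\tau\}$ is empty or is an interval with right endpoint $N$. Every $\lambda$ in it satisfies $\int_\lambda^N\varphi<\tau$. Hence $\int_{\{\varphi<\tau\}}\varphi\le\tau$, and
\[
\sum_yW(y)=\int_0^N\varphi\,(1-\varphi/\theta)_+\dd\lambda
=\frac1\theta\int_0^\theta\int_{\{\varphi<\tau\}}\varphi\dd\lambda\dd\tau\le\frac\theta2 .
\]
Since $\pi^\circ\le\pi$, we also have $\sum_y\min\{\pi^\circ,bq\}\ge\sum_y\min\{\pi,bq\}-\gamma=1-\cE_b(\pi\|q)-\gamma$. Summing \eqref{eq:claim} over $y$ finishes the proof.
\end{proof}

\textbf{Step 1: One context.}
The function $\varphi$ in \eqref{eq:formula} satisfies the hypothesis of the lemma, since its tail integral is $\frac N{N+1}(1-\lambda/N)^{N+1}$, or $e^{-\lambda}$ if $N=\infty$. This gives \eqref{eq:onestep}.

\textbf{Step 2: A lower bound for any decoder.}
We may assume $\E D<\infty$. Call a step $y$ at context $x$ \emph{undrafted} if no draft call at $x$ ever returns $y$. If such a step lies on the output, then $(x,y)$ first became available in a target round that began after $x$ was available. Every later context on the output becomes available no earlier than the end of that round. Different undrafted steps of the output therefore belong to different rounds, and $G$ is at least their number.

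Let $d(x)$ be the expected number of draft calls at $x$. Each call is a fresh sample, so $y$ is drafted at $x$ with probability at most $d(x)\pi_S(y\mid x)$. By losslessness, the output passes through $(x,y)$ with probability $P(x)\pi(y\mid x)$. Setting $b_x=d(x)/P(x)$ when $P(x)>0$, we obtain
\[
\E\,G\ge\sum_{x,y}\bigl(P(x)\pi(y\mid x)-d(x)\pi_S(y\mid x)\bigr)_+
=\sum_{x:P(x)>0}P(x)\,\cE_{b_x}\bigl(\pi(\cdot\mid x)\,\|\,\pi_S(\cdot\mid x)\bigr).
\]

\textbf{Step 3: Combining the bounds.}
Apply \eqref{eq:onestep} at $x$ with $b=b_x$ and substitute into \eqref{eq:EM}. Since $\sum_xP(x)b_x\le\E D$,
\[
\E M\le\E\,G+\frac{\E D}{2n}+\frac{\E\,T}{N+1}.
\]
The theorem follows from $G_{\mathrm{ASI}}\le M+\lceil T/H\rceil$. \qed

\subsection{Proof of Corollary~\ref{cor:eta}}

Let $S_\eta=\lceil2\eta^{-2}\log(1/\eta)\rceil$, $H=\lceil1/\eta\rceil$ and $n=S_\eta b/\eta$. At most $HT$ contexts are drafted, so the expected number of draft calls is at most $nH\,\E\,T$, as required. For $N=\infty$ the corollary now follows from Theorem~\ref{thm:opt}.

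For finite $N$, put $S=\max\{N,S_\eta\}$ and $a=(1-\eta)S/N\le S_\eta$. Modify the procedure at each context as follows.
\begin{enumerate}
\item Use the marks $u_i=t_iq(y_i)/(a\,p(y_i))$. Place the surviving drafts in distinct, uniformly random slots among $1,\dots,S$. Continue from the best draft in slots $1,\dots,N$. If there is none, or if more than $S$ drafts survive, stop the lookahead.
\item In the audit, sample $\mathrm{Poisson}(aN)$ target candidates and keep those outside $\cC_{n/a}$. Let $\Pi$ be their union with the drafts.
\item If $|\Pi|\le S$, place the new points in distinct, uniformly random free slots, and fill the empty slots among $1,\dots,N$ with fresh target candidates. If $|\Pi|>S$, put fresh target candidates in all of these $N$ slots. The winner is the best candidate in slots $1,\dots,N$.
\end{enumerate}
If the winner is a draft, it is the draft from which we continued.

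As before, $\Pi$ is Poisson with intensity $a\mu$, and its drafts are its points in $\cC_{n/a}$. Given $|\Pi|=j\le S$, it consists of $j$ independent target candidates placed by a uniform injection. The contents of the first $N$ slots are then independent target candidates, and they are independent of which slots were filled from $\Pi$. The contents are also independent target candidates when $|\Pi|>S$. So the winning step has law $\pi$, and winners from $\Pi$ have $\mu$-density $\varphi(\Lambda)$, where
\[
\varphi(\lambda)=(1-\gamma)(1-\lambda/N)^{N-1},\qquad
1-\gamma=\frac{\E\bigl[\,|\Pi|\,;\,|\Pi|\le S\,\bigr]}S=(1-\eta)\Pr(|\Pi|<S).
\]
The Chernoff bound gives $\Pr(|\Pi|\ge S)\le e^{S(\eta+\log(1-\eta))}\le e^{-S\eta^2/2}\le\eta$, so $\gamma\le2\eta$. Also $\int_\lambda^N\varphi=(1-\gamma)(1-\lambda/N)^N\le\varphi(\lambda)$. Apply Lemma~\ref{lem:key} with $n/a$ in place of $n$. Step 4 of the proof of Theorem~\ref{thm:exact} and Steps 2 and 3 of the proof of Theorem~\ref{thm:opt} are unchanged. They give losslessness and
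\[
\E\,G_{\mathrm{ASI}}\le\E\,G+\frac{a\,\E D}{2n}+2\eta\,\E\,T+1+\frac{\E\,T}H\le\E\,G+1+4\eta\,\E\,T .
\]
This proves the corollary. \qed

\subsection{Proof of Theorem~\ref{thm:defer}}

Let $\Delta=\TV(p,q)$ and $\kappa=\log(1/\delta)/(N\Delta)$. If $\kappa>1$ the bound is vacuous, so assume $\kappa\le1$. Put $A=\{y:p(y)<q(y)\}$ and $f=\mathbf 1_A-q(A)$. Then $|f|\le1$, $\E_qf=0$ and $\E_pf=-\Delta$. Add a new step $y^*$ of reward $R$, and define a second instance by
\[
p'=p\,(1+\kappa f),\quad q'=q\,(1+\kappa f)\quad\text{on }\cY,\qquad
p'(y^*)=\kappa\Delta,\quad q'(y^*)=0 .
\]
Every draft that can occur under $q'$ has the same reward and likelihood ratio in both instances. Moreover $\mathrm{KL}(q'\|q)\le\chi^2(q'\|q)\le\kappa^2/4$. By Pinsker's inequality for $n$ drafts, the probabilities of calling the target in the two instances differ by at most $\sqrt{n\kappa^2/8}\le\kappa\sqrt n$.

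In the second instance, $y^*$ appears among $N$ target samples with probability at least $1-e^{-N\kappa\Delta}=1-\delta$. Every other step has selection weight at most $\delta/N$ times that of $y^*$. So, when present, $y^*$ is selected with probability at least $1-\delta$. A $\delta$-accurate rule must therefore return $y^*$ with probability at least $1-3\delta$. It can do so only by calling the target. Subtracting $\kappa\sqrt n$ gives the bound for the first instance. \qed

\subsection{Proof of Proposition~\ref{prop:tight}}

Let $\theta=1/(2n)$, $\zeta=b\theta$ and $a=1-\zeta^{1/N}$. Take steps $y_3,y_2,y_1,y_0$ with strictly decreasing rewards. In this order, define
\begin{align*}
p_1&=\bigl(a,\ \tfrac{1-a}2,\ \tfrac{1-a}2,\ 0\bigr),&
q_1&=\bigl(\tfrac{1-\theta}2,\ \theta,\ \tfrac{1-\theta}2,\ 0\bigr),\\
p_0&=\bigl(\tfrac a{1-\theta},\ 0,\ \tfrac{1-a}{2(1-\theta)},\ 1-\tfrac{1+a}{2(1-\theta)}\bigr),&
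q_0&=\bigl(\tfrac12,\ 0,\ \tfrac12,\ 0\bigr).
\end{align*}
Since $Na\to\log(1/\zeta)$, these are distributions for large $N$. The best-of-$N$ policies converge to $(1-\zeta,\zeta,0,0)$ in instance 1 and to $(1-\zeta_0,0,\zeta_0,0)$ in instance 0, where $\zeta_0=\zeta^{1/(1-\theta)}$. Both limits are at most $b$ times the draft law, so $\cE_b=o(1)$. As $\theta\le\zeta$ and $\theta\le1/8$, we have $\zeta_0\ge\zeta\,\theta^{\theta/(1-\theta)}\ge\zeta/2$.

Let $\nu_i$ be the probability that the rule proposes $y_1$ in instance $i$. In instance 1, none of the $n$ drafts is $y_2$ with probability $(1-\theta)^n\ge1/2$. Given this event, the observations have the same law as in instance 0, because $y_3$ and $y_1$ have the same likelihood ratios in both. Hence $\nu_1\ge\nu_0/2$. The disagreement probability is at least $\zeta_0-\nu_0-o(1)$ in instance 0 and at least $\nu_0/2-o(1)$ in instance 1. The larger of these is at least $\zeta_0/3-o(1)\ge b/(12n)-o(1)$. \qed

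\subsection{Proof of Theorem~\ref{thm:token}}

Fix a token prefix $h$. The completions of its current step are the leaves of a finite tree. For a node $z$, let $p(z)$ and $q(z)$ be the probabilities that the target and the draft model continue $h$ with $z$. For a leaf $y$ and a \emph{level} $v\in(0,1)$, let $\cut(y,v)$ be the shortest nonempty prefix $z$ of $y$ with $q(z)\le v\,p(z)$. If there is none, let $\cut(y,v)=y$.

\begin{lemma}\label{lem:cut}
From $k$ independent draft completions and one target pass, one can sample $\cut(Y,V)$, where $Y\sim p$ and $V$ is an independent minimum of $k$ uniform variables on $(0,1)$.
\end{lemma}

\begin{proof}
For $k=1$ we use block verification \citep{blockver} and attach a level to its output. For $p(z)>0$, let $m(z)$ be the minimum of $q(z')/p(z')$ over all prefixes $z'$ of $z$, including $z$ and the empty prefix. Set $m(z)=0$ if $p(z)=0$. Put $\omega(z)=p(z)m(z)$ and $\Omega(z)=\sum_a\omega(za)$, where $a$ ranges over tokens and $\Omega=0$ at leaves. Then $\Omega(z)\le\omega(z)\le q(z)$, and $\omega=q=1$ at the root.

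Walk from the drafted leaf towards the root, stopping at $z$ with probability
\[
\frac{\omega(z)-\Omega(z)}{q(z)-\Omega(z)}.
\]
By induction from the leaves, the walk stops at or below $z$ with probability $\omega(z)$. Indeed, it reaches $z$ with probability $q(z)-\Omega(z)$, and so it stops there with probability $\omega(z)-\Omega(z)$. A node with zero denominator is almost surely not reached.

If the walk stops at a leaf $y$, output $y$ with a level uniform on $(0,m(y))$. If it stops at an inner node $z$, choose a token $a$ with probability proportional to $p(za)(m(z)-m(za))$. These weights sum to $\omega(z)-\Omega(z)$. Output $za$ with a level uniform on $[m(za),m(z))$. In each case, the level and the output string $z'$ have joint density $p(z')$ on the stated interval. This is the law of $(U,\cut(Y,U))$ with $U$ uniform and independent of $Y$. Only next-token distributions along the draft are used.

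For general $k$, process the drafts independently and keep the output with the smallest level. Each output can be represented as $\cut(Y_i,U_i)$, and the choice depends only on the $U_i$.
\end{proof}

\textbf{Step 1: Losslessness.}
Given the level, the cut is a stopping time of $Y$, so the rest of $Y$ has the target's conditional law. Repeated use of Lemma~\ref{lem:cut} is therefore equivalent to drawing a step from the target and cutting it into \emph{segments} with independent copies of $V$. Each segment takes one pass, and a step has at most $L$ segments.

Index each context by the sequence of candidate indices that leads to it, and give each index sequence its own randomness. Leaders only improve, so an index sequence is opened at most once. A context never affects the candidates of earlier contexts. At termination every leader is the best of all $N$ candidates of its context. The output is thus that of stepwise soft best-of-$N$ on these candidates. The selection does not depend on the levels, so the levels of the winners remain independent copies of $V$ given the response.

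\textbf{Step 2: The number of passes.}
Let $\ell_t$ be the number of segments of the $t$th winner. Once this winner is finished, it is never displaced. So the final context of step $t$ opens after pass $\ell_1+\dots+\ell_{t-1}$, and its candidates finish within $L$ further passes. Call a segment \emph{inner} if it ends before its step does, and let $I$ count the inner segments of the response. Then
\begin{equation}\label{eq:passes}
F_{\mathrm{ASI}}\le\sum_{t\le T}\ell_t+L=I+T+L .
\end{equation}
The contexts in the chain were opened at different times, so at most $L$ of them have unfinished candidates. A pass therefore uses at most $kNL$ continuations.

\textbf{Step 3: Few inner segments are drafted whole.}
Run the competing decoder. Independently, give every prefix $h$ its own copy $V_h$ of $V$. Cut the decoder's output into segments, using $V_h$ for the segment that starts at $h$. By losslessness, its number of inner segments has the same law as $I$. Call an inner segment from $h$ to $hz$ \emph{free} if a single draft continuation starts at or before $h$ and passes through $hz$.

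Given $V_h$, the possible inner segments from $h$ form a prefix-free set on which $q(z)\le V_h\,p(z)$. Their total draft probability is at most $V_h$, and $\E V_h=1/(k+1)$. Fix a continuation and a position in it, and condition on its earlier tokens. An inner segment then starts at that position with probability at most $1/(k+1)$. Summing over all continuations and positions, the expected number of free segments is at most $\E D/(k+1)$.

\textbf{Step 4: Every other inner segment costs a pass.}
For a prefix $h$ of the output, let $j(h)$ be the first pass in which $h$ is available once the continuations have been drawn. Put $j(h)=F+1$ if there is no such pass. Then $j$ is nondecreasing along the output, with values in $\{1,\dots,F+1\}$.

Consider an inner segment from $h$ to $hz$ that is not free, and let $i=j(hz)$. There are two cases.
\begin{itemize}
\item The prefix $hz$ first became available as a one-token extension in pass $i-1$. Then its parent, and hence $h$, has $j\le i-1$.
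\item It first became available through a continuation in pass $i$. Since the segment is not free, this continuation started at a strict extension $h'$ of $h$. The prefix $h'$ was available before pass $i$. So its parent, and hence $h$, has $j\le i-1$.
\end{itemize}
In both cases $j(hz)>j(h)$, so at most $F$ inner segments are not free. Hence $\E I\le\E F+\E D/(k+1)$, and \eqref{eq:passes} completes the proof. \qed

\end{document}
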